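# Majorization for coherent systems of arbitrary structure, with an exact criterion under completely monotone Archimedean dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Majorization results for systems with heterogeneous components mostly concern series, parallel and $k$-out-of-$n$ structures. We obtain such results for coherent systems of any structure, in terms of a bound $m$ on the size of their minimal cut sets. Suppose that components fail when their loads reach random strengths with a joint density. We prove that if series subsystems have conditional reliability convex in the loads, then every such system has reliability convex in the $m$th powers of the loads. With suitable loads, this covers every copula with a positive $C^2$ density on the closed cube, and every Archimedean survival copula that extends to one more dimension. It yields the usual stochastic order under majorization relative to the common symmetries of the system and the copula.

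For completely monotone Archimedean survival copulas, we determine exactly which families $F(t,\lambda)$, continuous in $\lambda$ and with $0<F<1$, give this comparison for all such systems. Under independence, the condition is that $1-F^m$ be log-convex in $\lambda$. For $m\ge2$ and exchangeable copulas with density bounded away from zero and infinity, no nonconstant family gives it in the hazard rate or reversed hazard rate order.

*Keywords:* coherent systems, minimal cut sets, dependent components, copulas, stochastic comparisons, group majorization.

## 1. Introduction

A basic question in reliability theory is whether a system becomes less reliable when its unequal components are replaced by average ones. When it does, a calculation with equal components gives a safe bound for the real system. Pledger and Proschan (1971) proved that this happens for $k$-out-of-$n$ systems with independent exponential components. Many systems of practical interest, such as bridges, networks and consecutive systems, have other structures (see Barlow and Proschan, 1975, for background).

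Later work has widened the class of distributions much more than the class of structures. El-Neweihi et al. (1986) applied majorization to series–parallel systems. Li and Fang (2015) compared order statistics under Archimedean copulas. Arab et al. (2026) obtain majorization results for series and parallel systems under such copulas, and use coordinatewise ordered parameters for $k$-out-of-$n$ systems. Coordinatewise comparisons for general structures are given by Navarro et al. (2016).

Our starting point is Torrado (2021), who studies majorization for an arbitrary structure, copula and family of marginals. Her general theorems assume that the distortion function is Schur-concave or Schur-convex. On the whole cube this forces it to be symmetric, and hence forces a $k$-out-of-$n$ structure. She leaves open the corresponding problem for the hazard rate and reversed hazard rate orders.

Here we remove the restriction on the structure. We say that a system has *order $m$* if each minimal cut set has at most $m$ elements. Our main results are the following.

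- For dependence given by a joint density, conditional convexity of series systems implies convexity of all systems of order $m$, after a change to $m$th powers (Theorem 2.2). Stochastic comparisons follow (Theorem 2.5), including one that needs no symmetry of the structure.
- For every completely monotone Archimedean survival copula, a single concavity condition on the marginals is necessary and sufficient for group majorization to order all systems of order $m$ (Theorem 3.2).
- For exchangeable copulas with density bounded away from zero and infinity, the analogous statement for either hazard order fails for every nonconstant family, already when $m=2$ (Theorem 2.9).

Group majorization is recalled in Definition A.1. We use two known ideas. The components that are pivotal in a failed state all lie in one minimal cut set. Also, a mixed second derivative of the reliability splits into two terms of opposite sign, as in the joint importance of Hong and Lie (1993). The closest published inequality that we know is due to Friedgut et al. (2013): for independent components with a common failure probability $u$, the failure probability of a system of order $m$, divided by $u^m$, is decreasing in $u$.

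Monotonicity is always meant in the weak sense. We use freely that sums, integrals and limits of log-convex functions are log-convex. Section 2 contains the general results. Sections 3 and 4 treat Archimedean copulas and independent components, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. General results

Consider a coherent system with components $[n]=\{1,\dots,n\}$ and family of minimal cut sets $\mathcal K$. Its lifetime is
$$T=\min_{K\in\mathcal K}\max_{i\in K}X_i .$$
Positive weights $a_1,\dots,a_n$ are *admissible* if $a(K):=\sum_{i\in K}a_i\le1$ for all $K\in\mathcal K$. For a system of order $m$, the weights $a_i=1/m$ are admissible.

Unless stated otherwise, $X_i\sim F(t,\lambda_i)$, where $\lambda_i$ lies in a convex set $\Lambda\subseteq\mathbb R^d$. We assume that $F$ is continuous in $\lambda$, that $F(0,\lambda)=0$, and that $0<F(t,\lambda)<1$ for $t>0$. The survival copula $\widehat C$ does not depend on $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. We write $T(\boldsymbol\lambda)$ for the system lifetime and $\bar F_T(t,\boldsymbol\lambda)$ for its reliability function.

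At a fixed time, we regard component $i$ as failed if a random strength $V_i$ is at most a load $x_i$. For $S\subseteq[n]$ and $x\in(0,\infty)^n$, put
$$P_S(x)=P(V_i\le x_i\text{ for } i\in S,\ V_i>x_i\text{ for } i\notin S).$$
Let $\mathcal A$ be the family of sets that contain no member of $\mathcal K$. The system works with probability
$$R(x)=\sum_{S\in\mathcal A}P_S(x).$$

**Definition 2.1.** A density $f$ on $(0,\infty)^n$ is *series-convex* (*series-log-convex*) if, for every nonempty $J\subseteq[n]$ and almost every $v_{J^c}$, the function
$$x_J\longmapsto\int_{v_J>x_J}f(v_J,v_{J^c})\,dv_J$$
is convex (log-convex).

Up to a constant factor, this function is the reliability of the series system on $J$, given the other strengths.

**Theorem 2.2.** *Let $V$ have a series-convex (series-log-convex) density. Then, for every coherent system and all admissible weights, $R(y_1^{a_1},\dots,y_n^{a_n})$ is convex (log-convex) in $y\in(0,\infty)^n$.*

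**Proof.** Let $\xi$ have independent coordinates with a $C^\infty$ density supported in $[0,1]$. The function $f_\varepsilon(v)=Ef(v+\varepsilon\xi)$ inherits the property in Definition 2.1 and tends to $f$ in $L^1$ as $\varepsilon\to0$. Its total mass plays no role below. So we may assume that $f$ and all the $P_S$ are smooth. Taking $|J|=1$ shows that $f$ is decreasing in each variable.

We need three facts. First, $P_S$ is convex (log-convex) in $x_{S^c}$, by integration of Definition 2.1 over $v_S\le x_S$. Second, for $i\notin S$ the sum $P_S+P_{S\cup i}$ does not depend on $x_i$, so
$$\partial_iP_{S\cup i}=-\partial_iP_S. \tag{2.1}$$
Third, for distinct $i,j\in S$,
$$0\le x_j\,\partial_i\partial_jP_S\le\partial_iP_S. \tag{2.2}$$
Indeed, since $f$ is decreasing, each increment of $P_S$ in $x_i$ is a nonnegative, increasing and concave function of $x_j>0$. The same holds for $\partial_iP_S$, and (2.2) follows.

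Define the critical and pivotal sets by
$$\mathrm{Cr}(S)=\{i\notin S:S\cup i\notin\mathcal A\}\quad(S\in\mathcal A),\qquad \mathrm{Pv}(S)=\{i\in S:S\setminus i\in\mathcal A\}\quad(S\notin\mathcal A).$$
Every minimal cut set contained in $S$ contains $\mathrm{Pv}(S)$. Hence $a(\mathrm{Pv}(S))\le1$. By (2.1),
$$\partial_iR=\sum_{S:\,i\in \mathrm{Cr}(S)}\partial_iP_S=-\sum_{S:\,i\in \mathrm{Pv}(S)}\partial_iP_S .$$
If $\chi$ is the indicator of $\mathcal A$ and $i\ne j$, then (2.1) also gives
$$\partial_i\partial_jR=\sum_{S\not\ni i,j}\big[\chi(S)-\chi(S\cup i)-\chi(S\cup j)+\chi(S\cup\{i,j\})\big]\partial_i\partial_jP_S .$$
The bracket is $1$ if $i,j\in\mathrm{Cr}(S)$, is $-1$ if $i,j\in\mathrm{Pv}(S\cup\{i,j\})$, and is $0$ otherwise. Moreover, $\partial_i\partial_jP_S=\partial_i\partial_jP_{S\cup\{i,j\}}$.

Now differentiate along the curve $x_i=(y_i+s\eta_i)^{a_i}$ at $s=0$. With $w_i=a_i\eta_i/y_i$, we have $\dot x_i=x_iw_i$ and $\ddot x_i=-(a_i^{-1}-1)x_iw_i^2$. For $S\in\mathcal A$, put
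$$\alpha_S=\sum_{i\in \mathrm{Cr}(S)}\dot x_i\,\partial_iP_S,\qquad \beta_S=\sum_{i,j\in \mathrm{Cr}(S)}\dot x_i\dot x_j\,\partial_i\partial_jP_S .$$
The formulas above give $\dot R=\sum_{S\in\mathcal A}\alpha_S$ and
$$\ddot R=\sum_{S\in\mathcal A}\beta_S+\sum_{S\notin\mathcal A}\Big[\sum_{i\in \mathrm{Pv}(S)}\frac{1-a_i}{a_i}w_i^2x_i\partial_iP_S-\sum_{i\ne j\in \mathrm{Pv}(S)}w_iw_jx_ix_j\partial_i\partial_jP_S\Big]. \tag{2.3}$$
By (2.2) and the inequality $2|w_iw_j|\le(a_j/a_i)w_i^2+(a_i/a_j)w_j^2$, the last inner sum is at most
$$\sum_{i\in \mathrm{Pv}(S)}\frac{a(\mathrm{Pv}(S))-a_i}{a_i}\,w_i^2x_i\partial_iP_S .$$
So every bracket in (2.3) is nonnegative. The first fact gives $\beta_S\ge0$, and therefore $\ddot R\ge0$.

In the log-convex case, $R\ge P_\emptyset>0$ and $\alpha_S^2\le P_S\beta_S$. The Cauchy–Schwarz inequality then gives $\dot R^2\le R\sum_S\beta_S\le R\ddot R$. ∎

**Remark 2.3.** Conditional densities inherit the hypothesis. So the conclusion also holds for systems on $J$, given $V_{J^c}$. In this conditional form the theorem is an equivalence, because the weights $a_i=1$ are admissible for series systems.

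Admissibility cannot be weakened for any system. Take independent standard exponential strengths and $K\in\mathcal K$. Put $y_i=y$ on $K$ and let $y_i\to0$ off $K$. The limiting failure probability is asymptotic to $y^{a(K)}$ as $y\to0$, so it is not concave if $a(K)>1$.

We now pass to copulas. Let $\psi$ be a continuous survival function on $[0,\infty)$ with $\psi(0)=1$, strictly decreasing while positive, and let $\phi=\psi^{-1}$. We call $\psi$ a *convex* (*log-convex*) *scale* for $\widehat C$ if the survival function $\widehat C(\psi(x_1),\dots,\psi(x_n))$ has a series-convex (series-log-convex) density.

**Corollary 2.4.** *Let $\psi$ be a convex (log-convex) scale for $\widehat C$, and let $[\phi(\bar F(t,\lambda))]^m$ be concave in $\lambda$. Then $\bar F_T(t,\cdot)$ is convex (log-convex) on $\Lambda^n$ for every system of order $m$.*

**Proof.** We have $\bar F_T(t,\boldsymbol\lambda)=R(x)$ with $x_i=\phi(\bar F(t,\lambda_i))$. By Theorem 2.2, this is a decreasing convex (log-convex) function of the concave functions $x_i^m$. ∎

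Let $\mathcal G$ be the group of permutations that preserve both $\mathcal K$ and $\widehat C$. Let $n_i(k)$ be the number of sets $S\in\mathcal A$ with $|S|=k$ and $i\in\mathrm{Cr}(S)$. These numbers depend only on the structure.

**Theorem 2.5.** *Suppose that $\bar F_T(t,\cdot)$ is convex for all $t>0$, as in Corollary 2.4.*

*(i) If $\boldsymbol\lambda\ge_{\mathcal G}\boldsymbol\lambda^*$, then $T(\boldsymbol\lambda)\ge_{ST}T(\boldsymbol\lambda^*)$.*

*(ii) If the parameters are assigned to the positions by an independent uniform random permutation, the same conclusion holds under ordinary majorization.*

*(iii) Let $\widehat C$ be exchangeable, and let it and its margins be $C^1$ on the open cubes. Let $\Lambda$ be an open interval on which $F$ is increasing and differentiable in $\lambda$. Then $T(\boldsymbol\lambda)\ge_{ST}T(\lambda^*,\dots,\lambda^*)$ whenever*
$$\lambda^*\ge\max_k\frac{\sum_in_i(k)\lambda_i}{\sum_in_i(k)},$$
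*where the maximum is over those $k$ for which the denominator is positive.*

**Proof.** A convex function that is constant on an orbit is at most that constant on the convex hull of the orbit. This proves (i). For (ii), apply the same argument to the average of $\bar F_T(t,\cdot)$ over all permutations.

For (iii), let $U$ have uniform margins and survival copula $\widehat C$, and define $P_S(u)$ with $U$ in place of $V$. By (2.1), the distortion $D(u)=\sum_{S\notin\mathcal A}P_S(u)$ satisfies
$$\partial_iD=\sum_{S:\,i\in\mathrm{Cr}(S)}\partial_iP_{S\cup i}.$$
At the point with all coordinates equal to $F(t,\lambda^*)$, each summand is a number $\omega_{|S|}\ge0$ that depends only on $|S|$. Convexity now gives
$$\bar F_T(t,\boldsymbol\lambda)-\bar F_T(t,\lambda^*,\dots,\lambda^*)\ge\partial_\lambda F(t,\lambda^*)\sum_k\omega_k\sum_in_i(k)(\lambda^*-\lambda_i)\ge0. \qquad∎$$

If $F$ is increasing in a real parameter, the coordinates of $\boldsymbol\lambda^*$ in (i) and (ii) may also be increased. This gives the weak supermajorization versions.

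**Example 2.6.** For independent exponential components with rates $\rho_i$, Corollary 2.4 applies with $\psi(x)=e^{-x}$ and $\lambda_i=\rho_i^m$.

The bridge has minimal cut sets $\{1,2\}$, $\{4,5\}$, $\{1,3,5\}$ and $\{2,3,4\}$. For $k=1,2,3$, the numbers $n_i(k)$ are $1,4,1$ if $i\ne3$, and $0,2,0$ if $i=3$. Let $A$ be the mean of $\rho_1^3,\rho_2^3,\rho_4^3,\rho_5^3$. By part (iii), the bridge is stochastically larger than the homogeneous bridge with rate $\max\{A,(8A+\rho_3^3)/9\}^{1/3}$.

The circular consecutive $m$-out-of-$n$:F system is invariant under rotations. By part (i), it is stochastically larger than the homogeneous system with rate $(n^{-1}\sum\rho_i^m)^{1/m}$. For $n\ge2m+2$, the comparison in (i) fails with $\lambda_i=\rho_i^p$ for every $0<p<m$. To see this, take two disjoint, nonadjacent runs $K,K'$ of length $m$. The limiting parameter vectors $\mathbf 1_K\ge_{\mathcal G}(\mathbf 1_K+\mathbf 1_{K'})/2$ give failure probabilities asymptotic to $t^m$ and $2^{1-m/p}t^m$ as $t\to0$.

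The next result supplies a scale for every copula with a positive $C^2$ density on $[0,1]^n$. The copula need not be exchangeable or positively dependent.

**Proposition 2.7.** *Let $\widehat C$ have density $e^{\ell}$, where $\ell$ is $C^2$ on $(0,1)^n$. Suppose that, for some $B>0$, we have $\partial_i\ell\ge-B$ for all $i$ and $\nabla^2\ell+2B^2I$ is positive semidefinite. Then, with $L=2B$,*
$$\psi(x)=-L^{-1}\log\big(1-(1-e^{-L})e^{-x}\big)$$
*is a log-convex scale for $\widehat C$. In particular, if $\bar F_i=\bar H^{\rho_i}$, the reliability of every system of order $m$ is log-convex in $(\rho_1^p,\dots,\rho_n^p)$, where $p=m(1+B)$.*

**Proof.** Put $h(v)=(e^{Lv}-1)/L$, so that $\psi'=-h(\psi)$ and $h'=1+Lh$. With $v_i=\psi(x_i)$, the density of the strengths is $f(x)=e^{\ell(v)}\prod_ih(v_i)$. Hence
$$\frac{\partial^2\log f}{\partial x_i\partial x_j}=h(v_i)h(v_j)\,\partial_i\partial_j\ell+\delta_{ij}\,h(v_i)h'(v_i)(L+\partial_i\ell).$$
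The coefficient of $\delta_{ij}$ is at least $2B^2h(v_i)^2$, so $f$ is log-convex. Then $\int_{w>0}f(x_J+w,x_{J^c})\,dw$ is log-convex in $x_J$, which proves the first claim.

For the second, let $x(r)=\phi(e^{-r})$ and $v=e^{-r}$. Then $x'(r)=v/h(v)$ and
$$\frac{rx''(r)}{x'(r)}=r\Big(\frac{Lv}{1-e^{-Lv}}-1\Big)\le Lre^{-r}\le B .$$
Thus $x(r)=\zeta(r^{1+B})$ with $\zeta$ nonnegative, increasing and concave. The derivative of $\zeta(y^{1/m})^m$ is $(\zeta(s)/s)^{m-1}\zeta'(s)$ at $s=y^{1/m}$, and this is decreasing. So $x(r)^m$ is concave in $r^p$. Apply Corollary 2.4 with $r=-\rho_i\log\bar H(t)$. ∎

Not every copula has a convex scale. In two dimensions, monotonicity of $f$ bounds the copula density ratio $\hat c(u',w)/\hat c(u,w)$ uniformly in $w$, for some $u'\ne u$. This fails for a Gaussian copula with nonzero correlation.

In scale models, the maximum over a cut set can be replaced by any continuous increasing function. This allows, for example, sums of lifetimes arising from cold standby.

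**Theorem 2.8.** *Let $Z$ have density $g(z)\prod_iz_i^{a_i-1}$ on $(0,\infty)^n$, with $g$ decreasing and log-convex. Let $X_i=Z_i/\lambda_i$ and $T=\min_{K\in\mathcal K}\tau_K(X_K)$, where each $\tau_K$ is continuous and increasing and $a(K)\le1$. Then $P(T>t)$ is log-convex in $\boldsymbol\lambda\in(0,\infty)^n$.*

**Proof.** The event $\{T<t\}$ is the union of the events $\{Z_j\le c_j\lambda_j\text{ for all }j\in K\}$ over $K\in\mathcal K$ and positive rational vectors $c$ with $\tau_K(c)<t$. By case (a) of Lemma A.2, the probability of avoiding any finite collection of them is log-convex in $\boldsymbol\lambda$. Taking limits gives the result for $P(T\ge t)$, and then for $P(T>t)$. ∎

This covers independent gamma components with shapes $a_i$. With $g(z)\propto\exp(-\sum z_i^{1/m})$, it also covers independent exponential lifetimes $X_i^{1/m}$ with rates $\lambda_i^{1/m}$, when all $|K|\le m$.

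We turn to the stronger orders. Two lifetimes are comparable in the hazard rate (reversed hazard rate) order if the ratio of their reliability (distribution) functions is monotone.

**Theorem 2.9.** *Let six components have an exchangeable copula with density bounded away from zero and infinity. Suppose that $F(\cdot,\lambda)\ne F(\cdot,\lambda')$ for some $\lambda,\lambda'\in\Lambda$. Then there are a system of order $2$, built from some of these components, and vectors $\boldsymbol\lambda\ge_{\mathcal G}\boldsymbol\lambda^*$ such that $T(\boldsymbol\lambda)$ and $T(\boldsymbol\lambda^*)$ are not comparable in the reversed hazard rate order. The same is true for the hazard rate order.*

**Proof.** Consider
$$T_1=\min\{\max(X_1,X_2),\max(X_3,X_4),X_5\},$$
$$T_2=\min\{\max(X_5,\min(X_1,X_2)),\max(X_6,\min(X_3,X_4))\}.$$
Let $\bar\lambda=(\lambda+\lambda')/2$. Give components 5 and 6 a parameter $\nu$, and give the first four one of the vectors
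$$A=(\lambda,\lambda,\lambda',\lambda'),\qquad B=(\lambda,\lambda',\lambda,\lambda'),\qquad M=(\bar\lambda,\bar\lambda,\bar\lambda,\bar\lambda).$$
In both systems, each of the assignments $A$ and $B$ $\mathcal G$-majorizes $M$.

Let $X_i\le t$ correspond to $U_i\le F(t,\lambda_i)$, with $U_i$ uniform, and put $u=F(t,\nu)$. Choose $t$ such that the interval $I$ between $F(t,\lambda)$ and $F(t,\lambda')$ has positive length. Inclusion–exclusion and exchangeability give
$$F^A_{T_1}(t)-F^B_{T_1}(t)=P(U_1,U_2\in I,\ U_5>u)>0,$$
$$\bar F^A_{T_2}(t)-\bar F^B_{T_2}(t)=P(U_1,U_2\in I,\ U_5\le u<U_6)>0.$$
So, for each system and each $\nu$, at least one of $A,B$ gives a law different from that given by $M$.

For $T_1$, choose $\nu\in\{\lambda,\lambda',\bar\lambda\}$ that maximizes $F(t_k,\cdot)$ over this set along a sequence $t_k\to0$. All three assignments then give $F_{T_1}(t_k)=u+O(u^2)$. The ratio of any two of the distribution functions tends to $1$ along $t_k$, and also as $t\to\infty$. It can be monotone only if the two laws coincide.

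For $T_2$, choose $\nu$ that maximizes $\bar F(t_k,\cdot)$ over the same set along a sequence $t_k\to\infty$. All three assignments give
$$\bar F_{T_2}(t_k)=P(U_5>u,\ U_6>u)+O((1-u)^3).$$
The first term is at least a constant times $(1-u)^2$. So the ratio of any two reliability functions tends to $1$ along $t_k$ and as $t\to0$, and we conclude in the same way. ∎

## 3. Archimedean copulas

In this section $\widehat C(u)=\psi(\phi(u_1)+\dots+\phi(u_n))$. This is a copula if and only if $\psi$ is $n$-monotone (McNeil and Nešlehová, 2009). That means that $(-1)^k\psi^{(k)}$ is nonnegative, decreasing and convex on $(0,\infty)$ for $k\le n-2$.

**Corollary 3.1.** *Let $\psi$ be $(n+1)$-monotone, and let $[\phi(\bar F(t,\lambda))]^m$ be concave in $\lambda$ for all $t>0$. Then every system of order $m$ has reliability convex in $\boldsymbol\lambda$, and Theorem 2.5 applies.*

**Proof.** The survival function $\psi(x_1+\dots+x_n)$ has density $(-1)^n\psi^{(n)}(x_1+\dots+x_n)$, defined almost everywhere. The function in Definition 2.1 is
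$$(-1)^k\psi^{(k)}\Big(\sum_{j\in J}x_j+\sum_{j\notin J}v_j\Big),\qquad k=n-|J|\le n-1.$$
It is convex, so $\psi$ is a convex scale and Corollary 2.4 applies. ∎

A generator that is valid in every dimension is completely monotone. It then has the form $\psi(x)=Ee^{-\Theta x}$ for a positive random variable $\Theta$. Given $\Theta=\theta$, the components can be taken independent, with reliabilities $e^{-\theta\phi(\bar F(t,\lambda_i))}$ (Marshall and Olkin, 1988). For these generators we can find the exact condition. Let $\theta_0\ge0$ be the left endpoint of the support of $\Theta$, and define
$$q_\theta(x)=-\log\big(1-(1-e^{-\theta x})^m\big)\quad(\theta>0),\qquad q_0(x)=x^m. \tag{3.1}$$

**Theorem 3.2.** *Let $\psi$ be completely monotone and let $m\ge1$ be an integer. The following are equivalent.*

*(i) For every $t>0$, the function $q_{\theta_0}\big(\phi(\bar F(t,\lambda))\big)$ is concave in $\lambda$.*

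*(ii) For every coherent system of order $m$, of any size, and every $t>0$, the reliability $\bar F_T(t,\boldsymbol\lambda)$ is log-convex in $\boldsymbol\lambda$.*

*(iii) For every coherent system of order $m$, of any size, $\boldsymbol\lambda\ge_{\mathcal G}\boldsymbol\lambda^*$ implies $T(\boldsymbol\lambda)\ge_{ST}T(\boldsymbol\lambda^*)$.*

**Proof.** Assume (i) and put $x_i=\phi(\bar F(t,\lambda_i))$. Given $\Theta=\theta$, the components fail independently, with probabilities
$$1-e^{-\theta x_i}=(1-e^{-y_i})^{1/m},\qquad y_i=q_\theta(x_i).$$
By case (b) of Lemma A.2, with $g=1$ and $a_i=1/m$, the conditional reliability is a decreasing log-convex function of $y$. Since $\theta\ge\theta_0$, Lemma A.3 and (i) show that $y_i$ is concave in $\lambda_i$. So the conditional reliability is log-convex in $\boldsymbol\lambda$. Averaging over $\Theta$ gives (ii).

By Theorem 2.5(i), (ii) implies (iii).

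Assume (iii). Fix $t>0$ and $\lambda,\lambda'\in\Lambda$. Let $x,x',\bar x$ be the values of $\phi(\bar F(t,\cdot))$ at $\lambda$, $\lambda'$ and $(\lambda+\lambda')/2$. Connect in series two parallel blocks of $m$ components and $N$ single components. Give the single components the parameter $\lambda$.

Compare the system whose blocks have parameters $\lambda$ and $\lambda'$ with the one in which both blocks have $(\lambda+\lambda')/2$. Exchanging the blocks is a symmetry, so (iii) gives
$$E\big[e^{-N\Theta x}\Delta(\Theta)\big]\ge0,\qquad \Delta(\theta)=e^{-q_\theta(x)-q_\theta(x')}-e^{-2q_\theta(\bar x)}. \tag{3.2}$$
The function $k(\theta)=\Delta(\theta)/\theta^m$ extends to a bounded continuous function on $[0,\infty)$, with $k(0)=2\bar x^m-x^m-(x')^m$.

Consider the finite measure $\theta^me^{-N\theta x}P(\Theta\in d\theta)$. For each $\delta>0$, its total mass is at least $c\,e^{-N(\theta_0+\delta)x}$, and its mass beyond $\theta_0+2\delta$ is at most $c'e^{-N(\theta_0+2\delta)x}$. Here $c,c'>0$ do not depend on $N\ge1$. After normalization, the measure therefore converges weakly to the point mass at $\theta_0$.

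Letting $N\to\infty$ in (3.2) gives $k(\theta_0)\ge0$. Whether $\theta_0$ is zero or positive, this says that
$$2q_{\theta_0}(\bar x)\ge q_{\theta_0}(x)+q_{\theta_0}(x').$$
Continuity in $\lambda$ now yields (i). ∎

**Example 3.3.** For the Gumbel–Hougaard copula with parameter $\vartheta>1$, we have $\phi(u)=(-\log u)^\vartheta$. The variable $\Theta$ is positive stable, so $\theta_0=0$. For Weibull components with $\bar F(t,\lambda)=e^{-(\lambda t)^\alpha}$, group majorization of the rates orders all systems of order $m$ if and only if $\alpha\vartheta m\le1$.

For the Ali–Mikhail–Haq generator $\psi(x)=(1-\vartheta)/(e^x-\vartheta)$, with $0\le\vartheta<1$, the variable $\Theta$ is geometric and $\theta_0=1$. The criterion is log-convexity in $\lambda$ of
$$1-\left(\frac{(1-\vartheta)F(t,\lambda)}{1-\vartheta F(t,\lambda)}\right)^m .$$

## 4. Independent case

Taking $\Theta=1$ in Theorem 3.2 shows that one homogeneous parallel system decides the question for all systems of order $m$.

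**Corollary 4.1.** *For independent components, $\boldsymbol\lambda\ge_{\mathcal G}\boldsymbol\lambda^*$ implies $T(\boldsymbol\lambda)\ge_{ST}T(\boldsymbol\lambda^*)$ for every system of order $m$ if and only if $1-F(t,\lambda)^m$ is log-convex in $\lambda$ for all $t>0$.*

For $m=1$, this is the log-convexity condition that Torrado (2021, Section 4) uses for series systems. For general $m$, it holds for $F(t,\lambda)=H^{1/m}(\lambda t)$, $\lambda>0$, exactly when $H$ has decreasing failure rate (DFR).

The same method gives ageing properties. Birnbaum et al. (1966) showed that coherent systems preserve increasing failure rate average. For decreasing failure rate there is a closure theorem at each order.

**Corollary 4.2.** *Let the components be independent, with continuous distribution functions satisfying $0<F_i<1$ on $(0,\infty)$. If each $F_i^m$ is DFR, then every system of order $m$ is DFR.*

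**Proof.** By case (b) of Lemma A.2, $\bar F_T(t)$ is a decreasing log-convex function of the quantities $-\log(1-F_i(t)^m)$. These are concave in $t$. ∎

With a common baseline, much more is true.

**Proposition 4.3.** *Let the components be independent with $F_i=H^{a_i}$, where the weights are admissible. Then $T$ is distributed as the minimum of $N$ independent variables with distribution $H$, for an independent random integer $N\ge1$ whose law does not depend on $H$.*

**Proof.** Let $\mathcal K$ be any ordered family of subsets of $[n]$ of weight at most $1$. Let $R_{\mathcal K}(u)$ be the probability that no member of $\mathcal K$ has completely failed, when component $i$ fails with probability $u_i$. Let $p_{\mathcal K}(z)$ be its value at $u_i=(1-z)^{a_i}$. We show by induction on $n$ that $p_{\mathcal K}$ has nonnegative Taylor coefficients.

This is clear if $\mathcal K$ is empty or contains $\emptyset$. Otherwise, classify the states in which $i$ is critical by the first $K$ that its failure would complete. This gives
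$$-\partial_iR_{\mathcal K}=\sum_{K\ni i}R_{\mathcal K(K,i)}\prod_{j\in K\setminus i}u_j,$$
where $\mathcal K(K,i)=\{K'\setminus K:\ K'\in\mathcal K,\ i\notin K'\text{ or }K'\text{ precedes }K\}$. Therefore
$$p_{\mathcal K}'(z)=\sum_{K\in\mathcal K}\sum_{i\in K}a_i\,(1-z)^{a(K)-1}\,p_{\mathcal K(K,i)}(z).$$
Each factor has nonnegative coefficients, by $a(K)\le1$ and the induction hypothesis. Since $p_{\mathcal K}(0)=0$ and $p_{\mathcal K}(1)=1$, it is the generating function of a random integer $N\ge1$. Finally, $\bar F_T=p_{\mathcal K}(\bar H)$. ∎

In particular, every system of order $m$ with i.i.d. components has the lifetime of a series connection of a random number of independent parallel blocks of size $m$.

## 5. Concluding remarks

We have extended majorization comparisons to coherent systems of arbitrary structure, under the stated conditions on the copula and the marginals. The structure enters the concavity condition only through the size of its largest minimal cut set. For completely monotone Archimedean survival copulas, the condition in Theorem 3.2 is exact for the class of all systems of a given order.

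A particular structure may need less. For instance, $k$-out-of-$n$ systems with independent exponential components are ordered by majorization of the rates themselves. Likewise, Theorem 2.9 rules out a hazard rate theorem valid for all structures, but not one for special structures. We have not determined the least exponent that gives the stochastic order for each individual system.

## Appendix

**Definition A.1.** Let $\mathcal G$ be a group of permutations of $[n]$. We write $\boldsymbol\lambda\ge_{\mathcal G}\boldsymbol\lambda^*$ if $\boldsymbol\lambda^*$ lies in the convex hull of $\{(\lambda_{\pi(1)},\dots,\lambda_{\pi(n)}):\pi\in\mathcal G\}$.

For real parameters and the full symmetric group, this is ordinary majorization. If $\mathcal G$ is transitive, every vector $\mathcal G$-majorizes the constant vector with the same mean. See Eaton and Perlman (1977) and Marshall et al. (2011).

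The main lemma treats two cases together:

- (a) $Q(z)=z$ and $W(z)=z$, with arbitrary thresholds $c_j>0$;
- (b) $Q(z)=1-e^{-z}$ and $W(z)=\sinh(z/2)$, with all thresholds $c_j=1$.

In both cases, direct calculation shows that, for $|\eta|<y$,
$$\frac{Q(y-\eta)Q(y+\eta)}{Q(y)^2}=1-\frac{W(|\eta|)^2}{W(y)^2},\qquad Q'(y-\eta)Q'(y+\eta)=Q'(y)^2. \tag{A.1}$$
Moreover, for $0<\omega\le c_j$,
$$y\longmapsto Q^{-1}(\omega Q(y))\quad\text{is concave}, \tag{A.2}$$
since it equals $\omega y$ in case (a) and $-\log(1-\omega+\omega e^{-y})$ in case (b).

Fix positive weights $a_i$, and let $\mu$ be the product of the measures $d\big(Q(z_i)^{a_i}\big)$ on $(0,\infty)$. A *barrier* is a pair $(K,c)$, where $K\subseteq[n]$ satisfies $a(K)\le1$ and $c=(c_j)_{j\in K}$ is a vector of thresholds. A point $z$ *reaches* the barrier at $y$ if $Q(z_j)\le c_jQ(y_j)$ for all $j\in K$. For a finite family $\mathcal B$ of barriers, put
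$$I(g,\mathcal B,y)=\int g(z)\,\mathbf 1\{z\text{ reaches no barrier of }\mathcal B\text{ at }y\}\,d\mu(z).$$
In case (b) with $g=1$, this is the reliability of a system with independent failure probabilities $(1-e^{-y_i})^{a_i}$.

**Lemma A.2.** *In cases (a) and (b), if $g\ge0$ is decreasing, log-convex and $\mu$-integrable, then $I(g,\mathcal B,y)$ is log-convex in $y\in(0,\infty)^n$.*

**Proof.** We prove a stronger statement by induction on $n$. Let $g^-,g^0,g^+$ be nonnegative, continuous, decreasing and integrable, with
$$g^0\big(\tfrac{z+z'}2\big)^2\le g^-(z)\,g^+(z')\quad\text{for all }z,z'. \tag{A.3}$$
We claim that, whenever $|\eta_j|<y_j$ for all $j$,
$$I(g^0,\mathcal B,y)^2\le I(g^-,\mathcal B,y-\eta)\,I(g^+,\mathcal B,y+\eta). \tag{A.4}$$
Since $I$ is continuous in $y$, this implies the lemma. Note that every section of a decreasing integrable function is integrable.

*Step 1: simple cases.* If $\mathcal B$ is empty, (A.4) follows from (A.3) and the Cauchy–Schwarz inequality. If some barrier has $K=\emptyset$, all three integrals vanish. These two cases cover $n=0$.

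If some $\eta_i=0$, fix $z_i$. Each barrier that involves $i$ is then either discarded or shortened, in the same way in all three integrals. The induction hypothesis and the Cauchy–Schwarz inequality in $z_i$ give (A.4). From now on we exclude these cases.

*Step 2: an increasing path.* We raise the coordinates of $y$ to infinity, always moving those for which $W(|\eta_j|)/W(y_j)$ is largest. For $s\ge1$, define $y_j(s)$ by
$$W(y_j(s))=\max(s,s_j)\,W(|\eta_j|),\qquad s_j=\frac{W(y_j)}{W(|\eta_j|)}>1.$$
Thus $y_j(s)=y_j$ for $s\le s_j$. After $s_j$, it increases smoothly and strictly to infinity. We have
$$r_j(s):=\frac{W(|\eta_j|)}{W(y_j(s))}\le\frac1s,\qquad\text{with equality for }s\ge s_j. \tag{A.5}$$
For $\sigma\in\{-1,0,1\}$, put $y^\sigma(s)=y(s)+\sigma\eta$ and $v_j^\sigma(s)=Q(y_j^\sigma(s))$.

*Step 3: the first barrier reached.* Order $\mathcal B$ and fix $\sigma$. Given $z$, let $\omega_j(s)=Q(z_j)/v_j^\sigma(s)$. Say that coordinate $j$ *crosses* the threshold $c_j$ at time $s>1$ if $s$ is the first time at which $\omega_j(s)\le c_j$. For each threshold, this time is an injective function of $z_j$ where it is defined. Hence, outside a $\mu$-null set, no two coordinates cross thresholds at the same time.

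Suppose that $z$ reaches no barrier at $y^\sigma(1)$. Let $s$ be the first time at which it reaches one, and let $b=(K,c)$ be the first barrier in the ordering that is reached at time $s$. Let $i\in K$ be the coordinate that crosses at that time. Then
$$s>s_i,\qquad\omega_i(s)=c_i,\qquad\omega_j(s)\le c_j\quad(j\in K\setminus i). \tag{A.6}$$

Call a barrier $(K',c')$ *forbidden* for $(b,i)$ unless $i\in K'$, $c'_i=c_i$, and it does not precede $b$. If a forbidden barrier is reached at time $s$, then it either precedes $b$ or was reached earlier, because no other coordinate crosses at time $s$. A barrier that is not forbidden cannot be reached before time $s$. So, outside the null set, a point satisfying (A.6) has the triple $(b,i,s)$ exactly when it reaches no forbidden barrier at time $s$.

Given $\omega=(\omega_j(s))_{j\in K}$, this last condition says that $z_{K^c}$ reaches no member of a family $\mathcal B(b,i,\omega)$ at $y^\sigma(s)_{K^c}$. That family consists of the restrictions to $K^c$ of the forbidden barriers with $\omega_j\le c'_j$ for all $j\in K\cap K'$. It does not depend on $\sigma$, and its members have weight at most $1$.

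Change variables from $z_K$ to $s$ and $(\omega_j)_{j\in K\setminus i}$, by setting $z_j^\sigma=Q^{-1}(\omega_jv_j^\sigma(s))$ with $\omega_i=c_i$. The change is triangular, and we obtain
$$I(g^\sigma,\mathcal B,y+\sigma\eta)=\sum_{b=(K,c)}\sum_{i\in K}a_ic_i^{a_i}\int_{s_i}^\infty\!\int w^\sigma(s)\,J^\sigma(s,\omega)\prod_{j\in K\setminus i}d(\omega_j^{a_j})\,ds. \tag{A.7}$$
Here $\omega_j$ runs over $(0,c_j]$, and
$$w^\sigma(s)=\frac{(v_i^\sigma)'(s)}{v_i^\sigma(s)}\prod_{j\in K}v_j^\sigma(s)^{a_j},\qquad J^\sigma=I\big(g^\sigma(z_K^\sigma,\cdot),\,\mathcal B(b,i,\omega),\,y^\sigma(s)_{K^c}\big).$$

*Step 4: comparison of the integrands.* By (A.1), (A.5) and $a(K)\le1$,
$$\frac{w^-w^+}{(w^0)^2}=\frac{\prod_{j\in K}(1-r_j^2)^{a_j}}{1-r_i^2}\ge(1-s^{-2})^{a(K)-1}\ge1 .$$
By (A.2), $z_K^0\ge(z_K^-+z_K^+)/2$. As $g^0$ is decreasing, the three sections $g^\sigma(z_K^\sigma,\cdot)$ satisfy (A.3). The induction hypothesis gives $(J^0)^2\le J^-J^+$.

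Thus $(w^0J^0)^2\le(w^-J^-)(w^+J^+)$. The Cauchy–Schwarz inequality applied to (A.7) proves (A.4). ∎

**Lemma A.3.** *For $0\le\theta_0\le\theta$, the function $q_\theta\circ q_{\theta_0}^{-1}$, with $q_\theta$ as in (3.1), is increasing and concave.*

**Proof.** Each $q_\theta$ is strictly increasing. For $\theta>0$, put $r=\theta x$ and $u=1-e^{-r}$. Differentiation gives
$$\frac{xq_\theta''(x)}{q_\theta'(x)}=\frac{r}{e^r-1}\left(\frac m{1-u^m}-\frac1{1-u}\right)=\frac r{e^r-1}\left(m-1-\frac{\sum_{j=0}^{m-1}ju^j}{\sum_{j=0}^{m-1}u^j}\right).$$
Both factors on the right are nonnegative and decreasing in $r$. As $r\to0$, their product tends to $m-1=xq_0''/q_0'$. Hence $q_\theta''/q_\theta'\le q_{\theta_0}''/q_{\theta_0}'$. So $q_\theta'/q_{\theta_0}'$ is decreasing, which is the required concavity. ∎

## References

Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

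Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Birnbaum, Z. W., Esary, J. D. and Marshall, A. W. (1966). A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.* 37, 816–825.

Eaton, M. L. and Perlman, M. D. (1977). Reflection groups, generalized Schur functions, and the geometry of majorization. *Ann. Probab.* 5, 829–860.

El-Neweihi, E., Proschan, F. and Sethuraman, J. (1986). Optimal allocation of components in parallel–series and series–parallel systems. *J. Appl. Probab.* 23, 770–777.

Friedgut, E., Kahn, J. and Shikhelman, C. (2013). Thresholds and expectation-thresholds of monotone properties with small minterms. arXiv:1312.2432.

Hong, J. S. and Lie, C. H. (1993). Joint reliability-importance of two edges in an undirected network. *IEEE Trans. Reliab.* 42, 17–23.

Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. *J. Multivariate Anal.* 133, 304–320.

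Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. *J. Amer. Statist. Assoc.* 83, 834–841.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

Navarro, J., del Águila, Y., Sordo, M. A. and Suárez-Llorens, A. (2016). Preservation of stochastic orders under the formation of generalized distorted distributions. Applications to coherent systems. *Methodol. Comput. Appl. Probab.* 18, 529–545.

Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), 89–113. Academic Press.

Torrado, N. (2021). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. *Qual. Technol. Quant. Manag.* 18, 740–770. arXiv:2610.06869.
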